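# Rate-optimal finite-horizon LQ control of unknown linear systems takes three rounds of noisy experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-horizon linear-quadratic problem is considered for a continuous-time system with $m$ inputs and outputs, unknown dynamics, unknown order, and a free response of at most unit energy. A total of $N\ge 2m+1$ open-loop experiments, with inputs of at most unit energy, are run in $r$ rounds. The outputs carry zero-mean noise of variance at most $\sigma^2$. The noise is independent across experiments, and its law is unknown and may change between them. For fixed $m$, horizon $t_f$ and small $\varepsilon=\sigma\sqrt{t_f/N}$, the minimax excess cost is shown to be of order $1$ for $r=1$, of order $\varepsilon^2\log^2(1/\varepsilon)$ for $r=2$, and of order $\varepsilon^2$ for every $r\ge3$. The constants in the upper bounds do not depend on the order, gain or stability of the system. The lower bounds hold for randomized methods, even on stable symmetric systems of gain at most one.

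## 1 Introduction

Output regulation over a finite horizon asks for the input $u^\star$ that minimizes

$$
J(u)=\frac12\int_0^{t_f}\big(y'y+u'u\big)\,dt,\qquad \dot x=Ax+Bu,\quad y=Cx+Du,\quad x(0)=x_0, \tag{1}
$$

where $u(t),y(t)\in\mathbb R^m$. General weights $Q\succeq0$, $R\succ0$ reduce to this form in the variables $Q^{1/2}y$ and $R^{1/2}u$.

Taghavian, Dörfler and Johansson [1] solve (1) without a model when the system is externally symmetric, a class that includes all single-input single-output (SISO) systems. They feed time-reversed outputs back into the system and iterate towards the solution of Pontryagin's equations. The order of the system is never needed, and zero-mean measurement noise can be averaged out. However, each experiment of the iteration must wait for the previous one, and the guaranteed contraction factor tends to one as the gain grows.

This paper determines how much of this waiting is necessary, and what accuracy any method can reach under the noise model of [1].

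### 1.1 State-of-the-art

#### 1.1.1 Learning from repeated trials

Time-reversed experiments were used earlier for learning control and gain estimation [2,3]. Other methods exploit time invariance by filtering earlier trials [4], dividing their spectra [5], or combining shifted copies of recorded data [6]. Our algorithm belongs to this second family. We know of no earlier guarantee in either family that is uniform over the order and gain of the system after a fixed number of noisy trials.

#### 1.1.2 Error bounds

In parametric models, the excess cost of learned linear-quadratic control decays like $1/N$ [7], and experiment design tailored to the control task is well understood [8]. Recent lower bounds cover LQG control [9] and finite-horizon predictive control [10]. Their constants depend on the system and its dimension.

Input-output analyses of feedback design [11,12] start from a model that is accurate in operator norm. Under white noise, even the gain of a filter of length $n$ cannot be estimated with worst-case error below order $\sqrt{n/N}$ [13]. The method below makes no use of an operator-norm estimate.

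### 1.2 Contributions

Let $\varepsilon=\sigma\sqrt{t_f/N}\le 1/e$ and $N\ge2m+1$. In the setting of Section 2.2, we determine the minimax value of $\mathbb E\,[J(\hat u)-J(u^\star)]$ up to factors that depend only on $m$:

| Rounds of experiments | Minimax excess cost |
|---|---|
| one | $1$ |
| two | $\varepsilon^2\log^2(1/\varepsilon)$ |
| three or more | $\varepsilon^2$ |

#### 1.2.1 Upper bounds

Theorem 1 holds for all systems whose free response has at most unit energy, including unstable and nonsymmetric ones. For a SISO system, the second row is attained with two experiments, the price of one iteration of [1]. The third row is attained with three.

#### 1.2.2 Lower bounds

Theorem 2 holds within the class studied in [1]. Its main part shows that the logarithm in the second row cannot be removed. The optimal input can have a spectral peak of logarithmic height at a frequency that the free response does not reveal.

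#### 1.2.3 Scope

The results concern the open-loop input on a finite horizon. As in [1], the noise has finite variance, which excludes ideal white noise. The hard systems for one and two rounds have no bound on their order, and the two-round example uses a different noise law in each round. We do not determine the sharp dependence on $m$, and we count experiments rather than arithmetic operations.

### 1.3 Notation

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a_+=\max(a,0)$. A prime denotes transposition.

Signals are extended by zero and identified with their Fourier–Laplace transforms. Products and moduli $|f|$ refer to the transforms on the imaginary axis, so a product is a convolution in time. For vectors and matrices, $|\cdot|$ is the Euclidean and the spectral norm. Unmarked integrals are taken against $d\omega/2\pi$, and $\|f\|^2=\int|f|^2$ is the energy. The norm $\|\cdot\|_F$ is defined likewise from the Frobenius norm.

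The operators $P_+$, $P_-$ and $[\,\cdot\,]$ restrict a signal to $t\ge0$, $t<0$ and $[0,t_f]$, respectively. Time reversal is $\mathcal Ju(t)=u(t_f-t)$. The Hardy spaces of the right half-plane are $H_p$, and $\mathsf M$ is the uncentered Hardy–Littlewood maximal operator in the variable $\omega$.

## 2 Preliminaries

On $[0,t_f]$ the system reads $y=\mathcal Gu+d$, where $\mathcal G$ is a causal convolution operator and $d(t)=Ce^{At}x_0$. Let $\mathcal G'$ have the transposed impulse response, so that $\mathcal G^*=\mathcal J\mathcal G'\mathcal J$.

Put $\xi(u)=(u,\mathcal Gu)$ and $\xi^\star=\xi(u^\star)$. Then $-\xi^\star$ is the orthogonal projection of $(0,d)$ onto the graph of $\mathcal G$, and

$$
J(u)-J(u^\star)=\tfrac12\|\xi(u)-\xi^\star\|^2\ \ge\ \tfrac12\|u-u^\star\|^2. \tag{2}
$$

### 2.1 Hardy spaces

We use three standard facts [14].

- If $h\in L_2$ is a real function of $\omega$, then $g=2P_+h\in H_2$ has $\operatorname{Re}g=h$ and $\|g\|=\sqrt2\|h\|$. If $h$ is even, then $g$ is a real signal.
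- A nonzero function in $H_2$ with nonnegative real part is outer.
- The quotient of a function in $H_1$ or $H_2$ by an outer function belongs to $H_p$ whenever its boundary values belong to $L_p$.

**Proposition 1 (Beurling–Lax [15]).** *Let $\mathcal V\subset H_2^{k}$ be a closed subspace that is invariant under delays and contains all signals supported in $[t_f,\infty)$. Then $\mathcal V=\Theta H_2^k$ for some $\Theta\in H_\infty^{k\times k}$ that is unitary almost everywhere on the axis.*

The projection onto $\mathcal V$ is therefore $P_{\mathcal V}=\Theta P_+\Theta^*$, and $\operatorname{dist}(f,\mathcal V)=\|P_-\Theta^*f\|$. This description of system graphs is familiar from the gap metric [16].

**Proposition 2 (Lerner, Ombrosi and Pérez [17]).** *If a weight $\nu$ satisfies $\mathsf M\nu\le\kappa\nu$ and $1<q<\infty$, then the Hilbert transform has norm $\lesssim\kappa q^2/(q-1)$ on $L_q(\nu)$.*

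### 2.2 Problem statement

An *experiment* starts the system from $0$ or from $x_0$, applies a chosen input with $\|u\|\le1$, and records $y+\eta$ on $[0,t_f]$.

An *$r$-round method* divides $N$ experiments into at most $r$ groups of predetermined sizes. The choices in each group may depend on earlier groups and on internal randomness. The method then returns an input $\hat u$.

**Assumption 1.** The noises of different experiments are measurable processes, independent of each other and of the method's randomness. They satisfy $\mathbb E\,\eta(t)=0$ and $\mathbb E\,\eta'(t)\eta(t)\le\sigma^2$ for all $t$. Their laws are unknown and need not be equal.

Up to a factor $m$ in $\sigma^2$, this is the finite-horizon noise model of [1].

Let $\mathcal P$ be the class of all systems (1), of any order, with $\|d\|\le1$ on $[0,t_f]$. Let $\mathcal P_0\subset\mathcal P$ consist of the stable minimal systems with $G'(s)=G(s)$ and $\|G\|_{H_\infty}\le1$. For either class, define

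$$
\mathcal R_r=\inf_{r\text{-round methods}}\ \sup_{\text{systems, noises}}\ \mathbb E\,[J(\hat u)-J(u^\star)].
$$

Throughout, $0<\varepsilon=\sigma\sqrt{t_f/N}\le1/e$.

## 3 Probing signals

The probe is designed so that its spectrum nearly dominates that of the optimal trajectory, whatever the system is. The construction is the iteration of Rubio de Francia [18].

The sublinear operator $\mathcal Ah=\mathsf Mh+2|P_+h|$ is bounded on $L_2$. Let $\kappa$ be twice its norm, an absolute constant. For a nonzero even $h\ge0$ in $L_2$, define its *envelope* and its *probe* by

$$
\rho=\sum_{k\ge0}\kappa^{-k}\mathcal A^kh,\qquad w=2P_+\rho .
$$

**Lemma 1.** *The probe is a real signal with outer transform, and*

$$
h\le\rho,\qquad\|\rho\|\le2\|h\|,\qquad \operatorname{Re}w=\rho>0,\qquad|w|\le\kappa\rho. \tag{3}
$$

*Moreover, there is an absolute constant $c_0$ such that, for all $p\ge2$ and all vector signals $f\in L_2$,*

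$$
\int|P_\pm f|^p\rho^{2-p}\le(c_0p)^p\int|f|^p\rho^{2-p}. \tag{4}
$$

*Proof.* The $k$th term of the series is even and has norm at most $2^{-k}\|h\|$. Sublinearity gives $\mathsf M\rho+|w|=\mathcal A\rho\le\kappa\rho$. This proves (3), and Section 2.1 shows that $w$ is real and outer.

Let $q=p/(p-1)\in(1,2]$. Under the unweighted pairing, the dual of $L_p(\rho^{2-p})$ is $L_q(\rho^{2-q})$. Jensen's inequality gives

$$
\mathsf M(\rho^{2-q})\le(\mathsf M\rho)^{2-q}\le\kappa\rho^{2-q}.
$$

By Proposition 2, $P_\pm$ has norm $\lesssim p$ on $L_q(\rho^{2-q})$. Duality proves (4) for scalar signals. By the Marcinkiewicz–Zygmund theorem, the same constant works for Hilbert-space-valued signals. ∎

Fix a probe $w$. For any $m\times m$ matrix signal $Y$ of finite energy on $[0,t_f]$, define

$$
\mathcal V_Y=\{(u,y)\in H_2^{2m}:[wy-Yu]=0\}.
$$

The *true response* to $w$ is the matrix $Y$ with columns $\mathcal G([w]e_i)$, $i=1,\dots,m$.

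**Lemma 2.** *Let $|d|\le\rho$. For every $Y$ and every $p\ge2$,*

$$
\int|P_{\mathcal V_Y}(0,d)|^p\rho^{2-p}\le(c_0p)^p\|\rho\|^2. \tag{5}
$$

*If $Y$ is the true response, then $P_{\mathcal V_Y}(0,d)=-\xi^\star$.*

*Proof.* The space $\mathcal V_Y$ satisfies the hypotheses of Proposition 1. Multiplication by $\Theta$ or $\Theta^*$ preserves moduli, so (4) gives (5).

For the true response, $[wy-Yu]=[w(y-\mathcal G[u])]$. Since $w$ is outer, this vanishes exactly when $[y]=\mathcal G[u]$. Hence $\mathcal V_Y$ is the orthogonal sum of the graph of $\mathcal G$ and the signals supported after $t_f$. ∎

No property of the system enters the right-hand side of (5). This is the source of the uniformity below.

## 4 Main results

The optimality conditions for (1) can be written as $\operatorname{res}(u,v)=0$, where

$$
\operatorname{res}(u,v)=\big\|\big(u+\mathcal J\mathcal G'v,\ \ d+\mathcal Gu-\mathcal Jv\big)\big\|.
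$$

These are the equations that [1] solves by iteration. We instead look for $u$ and $v$ among filtered copies of a single probe.

Given estimates $\tilde d$ and $\tilde Y$ and a bound $K\ge1$, consider the convex program

$$
\min_{\|f_1\|_\infty,\ \|f_2\|_\infty\le K}\ \big\|\big([wf_1]+\mathcal J[\tilde Y'f_2],\ \ \tilde d+[\tilde Yf_1]-\mathcal J[wf_2]\big)\big\| \tag{6}
$$

over real filters $f_1,f_2\in H_\infty^m$. A minimizer exists by weak-$*$ compactness, and the output is $\hat u=[wf_1]$.

To *measure the response to $w$*, apply the $m$ inputs $[w]e_i/\|w\|$ from rest and multiply the outputs by $\|w\|$.

**Algorithm 1** (for $r=2$ or $r=3$). Repeat each experiment $\ell=\lfloor N/(1+(r-1)m)\rfloor$ times and average the outputs.

1. Apply $u=0$ from $x_0$. Let $\tilde d$ be the projection of the output onto the unit ball. If $\tilde d=0$, return $0$.
2. Form the envelope $\rho_1$ and probe $w_1$ of $|\tilde d|$. Measure the response $\tilde Y_1$.
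3. If $r=2$, return the output of (6) for $w_1$, $\tilde Y_1$ and $K=1+2ec_0\log(1/\varepsilon)$.
4. Otherwise compute $\tilde\xi=P_{\mathcal V_{\tilde Y_1}}(0,\tilde d)$, using the probe $w_1$.
5. Form the envelope $\rho_2$ and probe $w_2$ of $(\rho_1+|\tilde\xi|)^2/\rho_1$. Measure the response $\tilde Y_2$.
6. Return the output of (6) for $w_2$, $\tilde Y_2$ and $K=4$.

The analysis rests on two deterministic lemmas. In both, $u^\star$, $\xi^\star$ and $\operatorname{res}$ refer to the true operator $\mathcal G$ with free response $\tilde d$.

**Lemma 3.** *Let $|\tilde d|\le\rho$, and let $E=\tilde Y-Y$ be the error in the measured response to $w$. The output of (6) satisfies*

$$
\|\xi(\hat u)-\xi^\star\|\le2\sqrt2\,\tau+4K\|E\|_F,\qquad\tau=\big\|(|\xi^\star|-(K-1)\rho)_+\big\|.
$$

*Proof.* We first approximate an arbitrary trajectory $\xi=\xi(u)$, using an analytic cut-off of the kind used in the interpolation of Hardy spaces [19]. Put

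$$
g=2P_+(|\xi|-K\rho)_+,\qquad\psi=\frac{Kw}{Kw+g},\qquad f=\frac{Ku}{Kw+g}.
$$

The denominator has real part $\max(K\rho,|\xi|)$, so it is outer. Thus $\psi$ and $f$ are real filters in $H_\infty$, with $|\psi|\le\kappa$ and $|f|\le K$.

Causality and time invariance give $\xi([wf])=[\psi\xi]$. Also $|(1-\psi)\xi|=|g||\xi|/|Kw+g|\le|g|$. Therefore

$$
\|\xi([wf])-\xi\|\le\sqrt2\,\|(|\xi|-K\rho)_+\|. \tag{7}
$$

The same argument applies to trajectories of $\mathcal G'$.

Let $y^\star=\tilde d+\mathcal Gu^\star$ and $v^\star=\mathcal Jy^\star$. Then $\operatorname{res}(u^\star,v^\star)=0$ and $(v^\star,\mathcal G'v^\star)=(\mathcal Jy^\star,-\mathcal Ju^\star)$. Time reversal preserves the modulus of the transform of a real signal, so this trajectory has modulus at most $|\xi^\star|+\rho$. Applying (7) to it and to $\xi^\star$ gives feasible filters with

$$
\operatorname{res}([wf_1],[wf_2])\le2\sqrt2\,\tau.
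$$

For any feasible filters, $\mathcal G[wf_1]=[Yf_1]$ and $\mathcal G'[wf_2]=[Y'f_2]$. Hence the objective of (6) differs from $\operatorname{res}([wf_1],[wf_2])$ by at most $2K\|E\|_F$. The minimizer therefore has residual at most $2\sqrt2\,\tau+4K\|E\|_F$.

Finally, the vector defining $\operatorname{res}(u,v)$ equals

$$
(0,\tilde d)+\xi(u)+(\mathcal G^*\mathcal Jv,-\mathcal Jv).
$$

Its last term is orthogonal to the graph of $\mathcal G$, so its projection onto that graph is $\xi(u)-\xi^\star$. Thus $\|\xi(u)-\xi^\star\|\le\operatorname{res}(u,v)$. ∎

The next lemma says that the second probe covers all peaks of the optimal trajectory, up to an error proportional to the noise.

**Lemma 4.** *With $E_1=\tilde Y_1-Y_1$, one has $\rho_2\ge\rho_1$, $\|\rho_2\|\lesssim1$, and*

$$
\|(|\xi^\star|-3\rho_2)_+\|\lesssim\|E_1\|_F .
$$

*Proof.* The first claim follows from (3). The second follows from (3) and (5) with $p=4$. For the third, write $w,Y,\tilde Y,E$ for $w_1,Y_1,\tilde Y_1,E_1$. Let $\Theta$ and $\tilde\Theta$ represent $\mathcal V_Y$ and $\mathcal V_{\tilde Y}$ as in Proposition 1, and put $X=\Theta^*\tilde\Theta$.

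*Step 1: $X$ and $X^*$ are nearly causal.* Split $\Theta$ into its upper and lower $m$ rows, $\Theta_u$ and $\Theta_y$. The columns of $w\Theta$ lie in $\mathcal V_Y$ and $w$ is outer, so $[w\Theta_y-Y\Theta_u]=0$. Now

$$
w\Theta=\begin{bmatrix}w\Theta_u\\ \tilde Y\Theta_u\end{bmatrix}+\begin{bmatrix}0\\ w\Theta_y-Y\Theta_u\end{bmatrix}-\begin{bmatrix}0\\ E\Theta_u\end{bmatrix}.
$$

The columns of the first two terms lie in $\mathcal V_{\tilde Y}$. Hence $\|P_-(wX^*)\|_F\le\|E\|_F$. Exchanging $Y$ and $\tilde Y$ gives $\|P_-(wX)\|_F\le\|E\|_F$.

*Step 2: the noncausal parts can be taken bounded.* Let $\Delta=P_-(wX)$ and $g=2P_+|\Delta|$. Write

$$
X=Z_1+W_1,\qquad Z_1=\frac{wX-\Delta}{w+g},\qquad W_1=\frac{gX+\Delta}{w+g}.
$$

Since $\operatorname{Re}(w+g)=\rho_1+|\Delta|$, we have $Z_1\in H_\infty$, $|Z_1|\le\kappa$ and $\rho_1|W_1|\le|g|+|\Delta|$. The same construction gives $X^*=Z_2+W_2$. For $i=1,2$,

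$$
|W_i|\le1+\kappa,\qquad\int|W_i|^2\rho_1^2\lesssim\|E\|_F^2. \tag{8}
$$

*Step 3: comparison of the projections.* Let $f=\tilde\Theta^*(0,\tilde d)$. Then $|P_+f|=|\tilde\xi|$ and $|P_+(Xf)|=|\xi^\star|$. By the choice of $\rho_2$,

$$
|P_\pm f|\le\rho_1+|\tilde\xi|\le\sqrt{\rho_1\rho_2}\le\rho_2. \tag{9}
$$

The signal $Z_1P_+f$ is causal and $Z_2^*P_-f$ is anticausal. Therefore

$$
P_+(Xf)=XP_+f-h_1+h_2,\qquad h_1=P_-(W_1P_+f),\quad h_2=P_+(W_2^*P_-f).
$$

Apply (4) with $p=4$ and the envelope $\rho_2$, and then use (9) and (8):

$$
\int|h_i|^4\rho_2^{-2}\lesssim\int|W_i|^4\rho_1^2\lesssim\|E\|_F^2 .
$$

The claim follows from the pointwise bound

$$
(|\xi^\star|-3\rho_2)_+\le\sum_{i=1}^2(|h_i|-\rho_2)_+\le\sum_{i=1}^2|h_i|^2/\rho_2 .\qquad∎
$$

**Theorem 1.** *Let Assumption 1 hold and $\varepsilon\le1/e$. Algorithm 1 achieves*

$$
\mathcal R_2(\mathcal P)\lesssim m^2\varepsilon^2\log^2(1/\varepsilon)\quad\text{if }N\ge m+1,
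$$

$$
\mathcal R_3(\mathcal P)\lesssim m^2\varepsilon^2\quad\text{if }N\ge2m+1.
$$

*Proof.* Both probes have norm $\lesssim1$, and each is independent of the noise in the round where it is applied. Since $\ell\gtrsim N/m$,

$$
\mathbb E\|\tilde d-d\|^2\lesssim m\varepsilon^2,\qquad\mathbb E\|\tilde Y_i-Y_i\|_F^2\lesssim m^2\varepsilon^2 .
$$

The optimal trajectory is a projection, so replacing $d$ by $\tilde d$ moves it by at most $\|\tilde d-d\|$. By (2) and Lemma 3, it remains to bound $\tau$.

For $r=2$, take $p=2\log(1/\varepsilon)\ge2$, so that $K-1=ec_0p$. By (5) and $\|\rho_1\|\le2$,

$$
\tau^2\le(K-1)^{2-p}\int|\xi^\star|^p\rho_1^{2-p}\le4K^2e^{-p}=4K^2\varepsilon^2 .
$$

Since $K\lesssim\log(1/\varepsilon)$, the first bound follows.

For $r=3$, we have $K=4$, and Lemma 4 gives $\tau\lesssim\|E_1\|_F$. ∎

**Remark 1 (Prior knowledge).** The three-round algorithm uses no information about the order, gain, symmetry or noise level.

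**Remark 2 (Bounded noise).** Lemmas 3 and 4 hold for every realization of the noise. If $\|\eta\|\le\delta$ in each experiment, random or not, then $2m+1$ experiments give $J(\hat u)-J(u^\star)\lesssim m\delta^2$.

**Remark 3 (Inexact solutions).** Solving (6) to within $\varepsilon$ adds only $\varepsilon$ to the bound of Lemma 3. The filters can thus be taken from a fixed countable set, which also settles measurability.

## 5 Lower bounds

**Theorem 2.** *Let Assumption 1 hold and $\varepsilon\le1/e$. For all $m$ and $N$,*

$$
\mathcal R_1(\mathcal P_0)\gtrsim1,\qquad\mathcal R_2(\mathcal P_0)\gtrsim\varepsilon^2\log^2(1/\varepsilon),\qquad\mathcal R_r(\mathcal P_0)\gtrsim\varepsilon^2\ \text{ for every }r.
$$

*The bounds hold even if the noise is Gaussian.*

It suffices to treat $m=1$, since further channels can be set to zero. A unitary rescaling of time preserves $\mathcal P_0$, the cost and $\sigma^2t_f$. We may therefore choose $t_f$ freely.

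### 5.1 A hidden spectral peak

Fix an odd $n\ge3$, the horizon $t_f=10n$, and a carrier frequency $\Omega$ that is a positive multiple of $2\pi$. Let $z=e^{-s}$ be the unit delay. Let $\chi(t)=\sqrt2\cos\Omega t$ on $[0,1]$, and take the free response $d=z^n\chi$.

For $1\le j\le(n-1)/2$, put $\theta_j=2\pi j/n$ and $\omega_j=\Omega+\theta_j$. Let $V_j$ have impulse response $n^{-1}\cos\omega_jt$ on $[0,n]$. These impulse responses are orthogonal. Direct integration and Bessel's inequality give

$$
\|V_j\|^2=\frac1{2n},\qquad V_j(i\omega_j)=\frac12,\qquad\sum_j|V_j|^2\le\frac12. \tag{10}
$$

Next, suppressing the index $j$, define a variant of Fejér's bounded polynomial with a large partial sum [20]:

$$
b=\frac1{10}\Big(z^n+\sum_{k=1}^n\frac{\cos k\theta_j}{k}\,(z^{n-k}-z^{n+k})\Big).
$$

On the imaginary axis,

$$
10z^{-n}b=1+i\sum_{k=1}^n\frac{\sin k(\omega+\theta_j)+\sin k(\omega-\theta_j)}k .
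$$

The classical bound $|\sum_{k\le n}k^{-1}\sin kx|\le2$ shows that $1/100\le|b|^2\le17/100$. By the Fejér–Riesz theorem, there is a real polynomial $a(z)$ of degree at most $2n$, without zeros in $|z|\le1$, such that $|a|^2+|b|^2=1$ on the axis. Define

$$
G_0=b/a,\qquad\beta=\tfrac12z^{4n}V_j^2,\qquad G_1=(1+\beta)G_0 .
$$

Then $|G_0|\le1/2$, $|\beta|\le1/2$ and $|G_1|\le3/4$. Let $J_0$ and $J_1$ be the corresponding costs. Finally, put

$$
v=P_+(\bar bd)=\frac1{10}\Big(1+\sum_{k=1}^n\frac{\cos k\theta_j}kz^k\Big)\chi,
$$

$$
u_0=-av,\qquad y_0=d-bv,\qquad\phi=\beta av .
$$

**Lemma 5.** *For all $j$ and $\Omega$,*

$$
\nabla J_0(u_0)=0,\qquad\langle\nabla J_1(u_0),\phi\rangle\le-\frac{\|\beta v\|^2}{200},\qquad\|\phi\|\le\|\beta v\|,\qquad\|\beta v\|\gtrsim\frac{\log n}{\sqrt n}.
$$

*Proof.* The signals $u_0$ and $y_0=d+G_0u_0$ are supported in $[0,3n+1]$. Since $|a|^2+|b|^2=1$,

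$$
u_0+\bar G_0y_0=\bar a^{-1}(\bar bd-v)=\bar a^{-1}P_-(\bar bd).
$$

The right-hand side is anticausal, so $\nabla J_0(u_0)=[u_0+\bar G_0y_0]=0$.

The signals $\phi$ and $\beta bv$ are supported in $[4n,9n+1]$. Also $G_1\phi=(1+\beta)\beta bv$ vanishes before time $4n$. Hence

$$
\begin{aligned}
\langle\nabla J_1(u_0),\phi\rangle&=\langle u_0,\phi\rangle+\langle y_0-\beta bv,\,G_1\phi\rangle\\
&=-\langle\beta bv,(1+\beta)\beta bv\rangle\le-\tfrac12\|\beta bv\|^2 .
\end{aligned}
$$

The second and third claims follow from $|b|\ge1/10$ and $|a|\le1$.

For the last claim, evaluate at $\omega_j$, where $z=e^{-i\theta_j}$. Since $0<\theta_j<\pi$,

$$
|\chi(i\omega_j)|=\sqrt2\,\sin(\theta_j/2)\Big(\frac1{\theta_j}+\frac1{2\Omega+\theta_j}\Big)\ge\frac{\sqrt2}\pi .
$$

Young's inequality $\sum_{k\le n}k^{-1}\cos kx\ge-1$ [21] gives

$$
\operatorname{Re}\Big(1+\sum_{k=1}^n\frac{\cos k\theta_j}ke^{-ik\theta_j}\Big)=1+\sum_{k=1}^n\frac{1+\cos2k\theta_j}{2k}\ge\frac{\log n}2 .
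$$

As $|\beta(i\omega_j)|=1/8$, we obtain $|(\beta v)(i\omega_j)|\gtrsim\log n$. The signal $\beta v$ is supported in $[0,10n]$, so Cauchy–Schwarz gives $|(\beta v)(i\omega_j)|\le\sqrt{10n}\,\|\beta v\|$. ∎

These systems contain delays, and their response to a first probe could reveal $j$. Both defects are removed by rational approximation and the band-pass filter

$$
F(s)=\frac{2\mu s}{s^2+2\mu s+\Omega^2},\qquad|F|\le1,\quad\|F\|^2=\mu .
$$

**Lemma 6.** *Let $\mu$ be sufficiently large, depending only on $n$, and let $\Omega\ge2\mu$. There are stable strictly proper rational filters $U_j,T_j,S_j$, and systems in $\mathcal P_0$ with a common free response and transfer functions*

$$
G_{j,\iota}=FU_j(1+\iota T_jS_j),\qquad1\le j\le(n-1)/2,\quad\iota\in\{0,1\},
$$

*such that*

$$
|U_j|\le\tfrac12|F|+\tfrac1\mu\le1,\qquad|T_jS_j|\le1,\qquad\|T_j\|^2\le\tfrac1n,\qquad\sum_j|S_j|^2\le\tfrac12. \tag{11}
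$$

*Their optimal inputs satisfy $\|u^\star_{j,1}-u^\star_{j,0}\|\gtrsim\log n/\sqrt n$ for every $j$.*

*Proof.* See the appendix. ∎

### 5.2 Proof of Theorem 2

We use Le Cam's two-point argument [22]. Suppose two systems have optimal inputs at distance $\Lambda$, and the records they generate are at total variation distance at most $3/4$. For one of them, $\|\hat u-u^\star\|\ge\Lambda/2$ with probability at least $1/8$. By (2), that system has

$$
\mathbb E\,[J(\hat u)-J(u^\star)]\ge\Lambda^2/64. \tag{12}
$$

By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ gives a total variation distance of at most $1/2$.

Let $\Phi$ be a stable filter with impulse response $\varphi$ and $\|\Phi\|^2\le\lambda$. With $\mathsf W$ a Brownian motion, call

$$
\eta(t)=\frac\sigma{\sqrt\lambda}\int_0^t\varphi(t-s)\,d\mathsf W(s)
$$

a *$(\Phi,\lambda)$-noise*. Its variance is at most $\sigma^2$. Adding $[\Phi h]$ to this noise amounts to adding a drift to $\mathsf W$. By the Cameron–Martin formula and data processing, the resulting divergence is at most

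$$
\lambda\|h\|^2/(2\sigma^2). \tag{13}
$$

*Hiding the system in the first round.* Fix a method and an odd $n\ge3$, and take $\mu$ large. The law of the first-round inputs $u_i$ does not depend on the system. For fixed $\mu$, we have $F(i\omega)\to0$ pointwise as $\Omega\to\infty$. By dominated convergence, we can choose $\Omega\ge2\mu$ so that $\mathbb E\|Fu_i\|^2\le\mu^{-2}$ for all these inputs.

Take the systems of Lemma 6, with independent $(F,\mu)$-noises in the first round. Define a *reference experiment* by deleting the forced response from all first-round outputs and leaving later rounds unchanged.

By (11), the deleted term is $[Fh_i]$ with $\|h_i\|\le\|Fu_i\|+2/\mu$. By (13), the divergence between the actual and reference records is at most $5N/(\sigma^2\mu)$. For large $\mu$, their total variation distance is therefore at most $1/8$, for every $j$ and $\iota$.

*One round.* Take $n=3$. The reference records of $G_{1,0}$ and $G_{1,1}$ have the same law, so the actual records are at distance at most $1/4$. Lemma 6 and (12) give $\mathcal R_1\gtrsim1$.

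*Two rounds.* Let $n$ be the smallest odd integer with $n\ge15/\varepsilon^2$. In the reference experiment, the law of the second-round inputs $u_i$ depends on neither $j$ nor $\iota$. As in [13], we average over frequencies. There are at least $n/3$ indices, so (11) yields an index $j$ with

$$
\sum_i\mathbb E\|S_ju_i\|^2\le\frac{3N}{2n}.
$$

Fix this $j$, and use independent $(T_j,1/n)$-noises in the second round. The responses of $G_{j,1}$ and $G_{j,0}$ to $u_i$ differ by $[T_jh_i]$, where $h_i=FU_jS_ju_i$ and $\|h_i\|\le\|S_ju_i\|$. By (13) and $\varepsilon^2=10n\sigma^2/N$, the divergence between the two reference records is at most

$$
\frac1{2n\sigma^2}\cdot\frac{3N}{2n}=\frac{15}{2n\varepsilon^2}\le\frac12 .
$$

The actual records are thus at distance at most $1/8+1/2+1/8=3/4$. Lemma 6 and (12) give

$$
\mathcal R_2\gtrsim\frac{\log^2n}n\gtrsim\varepsilon^2\log^2(1/\varepsilon).
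$$

*Any number of rounds.* Take $t_f=1$, $G=1/(s+1)$ and $d=\pm\frac\varepsilon2e^{-t}$. Let each noise be $\sigma e^{-t}$ times an independent standard normal variable. Each experiment adds at most $\varepsilon^2/(2\sigma^2)=1/(2N)$ to the divergence, however it is chosen. The two optimal inputs are $\pm\varepsilon$ times a fixed nonzero signal, so (12) gives $\mathcal R_r\gtrsim\varepsilon^2$. ∎

## 6 Conclusion

For a fixed number of channels, energy-bounded experiments and the finite-variance noise model of [1], the minimax excess cost has been determined up to constants for every number of rounds. Three rounds attain, uniformly over systems of all orders and gains with bounded free response, the rate that is already unavoidable for a known first-order system with an unknown initial state. Two rounds lose a squared logarithm. One round leaves a constant excess cost, however many experiments it contains.

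The sharp dependence on $m$ remains open, as does the two-round rate when all experiments share one noise law.

## Appendix: Proof of Lemma 6

Signals $p(t)e^{-t}$, with $p$ a real polynomial, are dense in $L_1\cap L_2(0,\infty)$. Choose nonzero signals of this form, $U_j$, $T_j$, $S_j$ and $\check d$, within $1/\mu$ in both time-domain norms of

$$
Fb/a,\qquad V_j,\qquad\tfrac12z^{4n}V_j,\qquad d,
$$

respectively. Take $\check d$ independent of $j$, with $\|\check d\|\le1$. Take the polynomial in $U_j$ of degree at least that in $\check d$.

The transforms are then uniformly within $1/\mu$ of their targets. For large $\mu$, (10) and $|b/a|\le1/2$ give (11). Moreover,

$$
\|G_{j,\iota}-F^2G_\iota\|_{H_\infty}\lesssim1/\mu, \tag{14}
$$

so $\|G_{j,\iota}\|_{H_\infty}\le1$.

Since $F(-1)\ne0$, the pole of $G_{j,\iota}$ at $-1$ has order at least that of $\check d$. Hence $\check d$ is a free response of a minimal realization of $G_{j,\iota}$. These systems belong to $\mathcal P_0$.

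It remains to transfer Lemma 5. For $\omega\ge0$, we have $|\chi(i\omega)|\le2\sqrt2/|\omega-\Omega|$ and $|1-F(i\omega)|\le1$. If $|\omega-\Omega|\le\mu\le\Omega/2$, then also

$$
|1-F(i\omega)|\le\frac{|\Omega^2-\omega^2|}{2\mu\omega}\le\frac{3|\omega-\Omega|}{2\mu}.
$$

Integrating inside and outside this band gives

$$
\|(1-F)\chi\|^2\lesssim1/\mu. \tag{15}
$$

The moduli of $u_0$, $y_0$ and $\phi$ are at most $|\chi|$ times a constant depending only on $n$. By (14) and (15), replacing $G_\iota$ or $\bar G_\iota$ by $G_{j,\iota}$ or $\bar G_{j,\iota}$ changes its action on these three signals by $o(1)$. Here $\mu\to\infty$ with $n$ fixed, uniformly in $j$ and $\Omega\ge2\mu$. Also $\|\check d-d\|=o(1)$. Lemma 5 therefore gives, for the new costs,

$$
\|\nabla J_{j,0}(u_0)\|=o(1),\qquad\|\nabla J_{j,1}(u_0)\|\ge\frac{\|\beta v\|}{200}-o(1).
$$

For a system of gain at most one, the identity $\nabla J(u)=(I+\mathcal G^*\mathcal G)(u-u^\star)$ implies

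$$
\|u-u^\star\|\le\|\nabla J(u)\|\le2\|u-u^\star\|.
$$

Thus $\|u^\star_{j,1}-u^\star_{j,0}\|\ge\|\beta v\|/400-o(1)$, which is $\gtrsim\log n/\sqrt n$ for large $\mu$. ∎
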